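# On Efficiently Learning Mixtures of Multinomial Logits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user is shown a subset of $n$ items, called a slate, and picks one. The standard model for a population of such users is a mixture of $k$ multinomial logits. We ask whether such a mixture can be learned in polynomial time, well enough to predict choices on all $2^n$ slates. Earlier guarantees cover one or two components, or place conditions on the parameters.

We answer this question for every fixed $k$, with no condition on the item weights or the mixing weights. One linear program per item predicts the choices on every slate to error $\varepsilon$, using $\tilde O((2n)^{6k}/\varepsilon^2)$ non-adaptive samples from slates of size at most $2k$. A second algorithm, also polynomial for fixed $k$, outputs a mixture of at most $k$ logits. The slate size $2k$ is exactly optimal. The number of distinct slates used, $\Theta_k(n^{2k})$, is optimal among non-adaptive learners.

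Our starting point is an idea of Gopalan, Hu and Rothblum from multi-class calibration. Functions that see a probability vector only through a subset sum can be controlled for all subsets at once, by lifting them to low-degree polynomials.

## 1 Introduction

The multinomial logit (MNL) is the basic model of discrete choice. Each item has a positive weight, and a user picks an item from a slate with probability proportional to its weight. A single logit cannot describe users with different tastes, so applications turn to mixtures of logits. With enough components, these approximate every random utility model [MT00]. They are usually fitted by local search on a non-convex likelihood.

A fitted model is then used on slates that were never shown, for instance to choose an assortment. The guarantee one wants is therefore accuracy on *every* slate. This leads to the following question:

> *Can an arbitrary mixture of $k$ multinomial logits be learned on all slates, with time and sample complexity polynomial in the number of items?*

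**What was known.** Chierichetti, Kumar and Tomkins [CKT18] gave polynomial-time algorithms for a uniform mixture of two logits, leaving the general case open. The available guarantees are of two kinds.

- Some are **efficient but restricted**. They cover one component [CGK+26], two components [CKT18, Tan20], or parameters that satisfy non-degeneracy conditions [OS14].
- Others are **general but inefficient**. Any random utility model can be learned from slates of size about $\sqrt n$, in time $n^{O(\sqrt n)}$ for constant entrywise error. In that generality, slates of size $\Omega(\sqrt n)$ are necessary [CGK+24].

To our knowledge, no polynomial guarantee for all mixtures was known for any $k\ge3$. There are two difficulties. The components can be arbitrarily close, and the parameters need not be identifiable. Also, the weights can span arbitrarily many scales, in a different order in each component.

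### 1.1 Our Contributions

We answer the question positively for every fixed $k$.

**Learning from small slates.** Gopalan, Hu and Rothblum [GHR24] study calibration tests that depend on a prediction $v$ in the simplex only through a subset sum $\mathbf 1_S\cdot v$. They avoid searching over $S$ by placing all these tests in a linear space of low-degree polynomials and treating one class at a time.

The logit probability $w_i/(\mathbf 1_S\cdot w)$ has the same form, and we follow the same plan, one item at a time. The lift in [GHR24] uses Jackson's theorem and needs a Lipschitz function of the subset sum, which $1/x$ is not. We clear denominators instead. This represents the mixture exactly as a ratio of polynomials of degree at most $k$. The denominator is monotone in $S$, and this keeps the error bounds independent of the weights.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Every mixture of $k$ logits can be learned to $\ell_1$ error $\varepsilon$ on all slates in time $n^{O(k)}\cdot\tilde O(1/\varepsilon^2)$, from non-adaptive samples on slates of size at most $2k$.*

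**Proper learning.** This predictor need not be a mixture of logits. Downstream algorithms, such as the approximation schemes for assortment optimization in [DGZ22], need one as input. Our second result provides it.

**Theorem 1.2** (Informal statement of Theorem 6.1). *For fixed $k$, a mixture of at most $k$ logits with $\ell_1$ error $\varepsilon$ on all slates can be found in time $\mathrm{poly}(n,1/\varepsilon)$, from samples on the same slates.*

The proof has two steps. For each item, we first compute a short list that contains the true weights as seen from the scale of that item. We then assemble these local views by finding a path in a graph of polynomial size.

**Lower bounds.** The slates used by both algorithms are essentially the right ones.

**Theorem 1.3** (Informal statement of Theorem 3.1). *Slates of size $2k-1$ do not suffice for learning. A learner using slates of size at most $s$ needs $\Omega_k((n/s)^{2k-1})$ samples. A non-adaptive learner needs $\Omega_k(n^{2k})$ distinct slates, whatever their sizes.*

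Two quantitative questions remain. The exponent in the running time of our proper learner is $2^{O(k\log k)}$, against $O(k)$ for the improper one. Also, the lower bounds leave room for a faster learner that is adaptive and uses large slates.

### 1.2 Further Discussion of Related Work

The exact reconstruction in [CKT18] uses slates of size two and three. Tang [Tan20] extends it to generic mixtures of two logits with unequal mixing weights. Theorem 1.3 shows that for worst-case mixtures with unknown mixing weights, size four is necessary when $k=2$. Oh and Shah [OS14] use tensor methods under incoherence conditions. Hu, Simchi-Levi and Yan [HSY22] use repeated choices by the same user. Zhao, Piech and Xia [ZPX16] study identifiability from full rankings. We observe one choice per user, and we aim to recover choice probabilities rather than parameters.

Several of our tools have classical sources.

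- Linearizing a rational fit by multiplying through by its denominator is standard in rational approximation [CL61] and in decoding [WB86].
- Guessing the parameters of a maximum-volume set of coordinates appears in the work of Feldman, O'Donnell and Servedio on product mixtures [FOS08]. Such a set is a barycentric spanner [AK08].
- Fiorini [Fio04] represents random utility models as flows on nested sets of items.
- Isolating mixture components with a few distinguishing coordinates is used in population recovery [WY16] and for mixtures of permutations [MW22].

The proofs below assume only Hoeffding's inequality and polynomial-time linear programming.

### 1.3 Organization

Section 2 defines the model. Section 3 proves the lower bounds. Section 4 proves the extrapolation inequality and gives the improper learner. Section 5 recovers local weights, and Section 6 assembles them into a mixture.

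## 2 Mixtures of Multinomial Logits

The items are $[n]$, with $n\ge 2$. A *slate* is a nonempty subset of $[n]$. We write $\Delta_k$ for the probability simplex. Constants in $O_k(\cdot)$ depend only on $k$.

**Definition 2.1** (Mixture of logits). A *$k$-mixture* $M$ consists of mixing weights $\lambda\in\Delta_k$ and vectors $w^1,\dots,w^k\in(0,\infty)^n$. On a slate $S$, it chooses $i\in S$ with probability
$$M_S(i)=\sum_{c=1}^k\lambda_c\,\frac{w^c_i}{\sum_{j\in S}w^c_j}.$$

A *query* names a slate $S$ and returns an independent sample from $M_S$. A *predictor* $\hat M$ assigns to every slate $S$ a distribution $\hat M_S$ on $S$. Its error is
$$\mathrm{dist}(M,\hat M)=\max_S\|M_S-\hat M_S\|_1 .$$

**Definition 2.2** (Learner). An *$(\varepsilon,\delta)$-learner* makes a bounded number of queries to an unknown $k$-mixture $M$. With probability at least $1-\delta$, it returns a predictor $\hat M$ with $\mathrm{dist}(M,\hat M)\le\varepsilon$. It is *non-adaptive* if it fixes its queries before seeing any answer. It is *proper* if $\hat M$ is a mixture of at most $k$ logits.

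We work with one item at a time. For $i\in[n]$ and $T\subseteq[n]\setminus\{i\}$, let
$$f_i(T):=M_{T\cup\{i\}}(i)=\sum_{c=1}^k\frac{\lambda_c}{1+\sum_{j\in T}w^c_j/w^c_i}.\tag{1}$$
We call $f_1,\dots,f_n$ the *choice functions* of $M$.

## 3 Query Complexity of Learning from Slates

In this section we prove the following lower bounds. They hold for computationally unbounded learners.

**Theorem 3.1.** *For every $k\ge1$ there is $c_k>0$ such that, for all sufficiently large $n$, every $(1/2,1/3)$-learner for $k$-mixtures satisfies the following.*

1. *It cannot restrict its queries to slates of size at most $2k-1$.*
2. *If it uses only slates of size at most $s$, it makes at least $c_k(n/s)^{2k-1}$ queries in the worst case.*
3. *If it is non-adaptive, it uses at least $c_kn^{2k}$ distinct slates in the worst case.*

All three parts use one pair of mixtures. There is one *special* item, and there are $m$ *ordinary* items that have weight $1$ in every component.

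**Lemma 3.2.** *For every $k$ there is $m_k$ such that for all $m\ge m_k$ there are two $k$-mixtures $M^+,M^-$ of this form with the following properties. Let $p^\pm(s)$ be the probability that the special item is chosen against $s$ ordinary items. Then*
$$p^+(s)=p^-(s)\ \text{ for } s\le 2k-2,\qquad |p^+(s)-p^-(s)|=O_k\big((s/m)^{2k-1}\big),\qquad p^+(m)-p^-(m)\ge0.9 .$$

*Proof.* Let $L$ be a large constant depending on $k$. Let $m_k=\lceil L^{2k-1/2}\rceil$ and $t=m/L^{2k-1/2}\ge1$. Put $\theta_c=tL^c$ for $c\in[2k]$. By partial fractions,
$$R(s):=\frac{\prod_{r=0}^{2k-2}(s-r)}{\prod_{c=1}^{2k}(s+\theta_c)}=\sum_{c=1}^{2k}\mu_c\frac{\theta_c}{s+\theta_c},\qquad \mu_c=-\frac{\prod_{r=1}^{2k-2}(\theta_c+r)}{\prod_{d\ne c}(\theta_d-\theta_c)}.$$
The sign of $\mu_c$ is $(-1)^c$, and $\sum_c\mu_c=R(0)=0$. So the sums of $|\mu_c|$ over even $c$ and over odd $c$ have a common value $Z$.

Let $M^+$ have one component for each even $c$, and let $M^-$ have one for each odd $c$. Component $c$ has mixing weight $|\mu_c|/Z$ and gives the special item weight $\theta_c$. Then $p^+(s)-p^-(s)=R(s)/Z$, which proves the first property.

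Uniformly in $t\ge1$,
$$|\mu_c|=t^{-1}L^{e_c}\big(1+O_k(1/L)\big),\qquad e_c=c(2k-2)-c(c-1)-\sum_{d=c+1}^{2k}d .$$
We have $e_{c+1}-e_c=2k-1-c$, so $e_c\le e_{2k}-1$ for $c\le 2k-2$. Hence component $2k$ has mixing weight $1-O_k(1/L)$ in $M^+$. This gives $p^+(m)\ge1-O_k(L^{-1/2})$. On the other hand $p^-(m)\le \theta_{2k-1}/m=L^{-1/2}$. Fixing $L$ large enough proves the third property.

Finally, $|R(s)|\le s^{2k-1}/t^{2k}$ for integers $s\ge 0$. Since $Z=\Theta_k(1/t)$ and $t=\Theta_k(m)$, the second property follows. ∎

*Proof of Theorem 3.1.* The two mixtures are at distance at least $1.8$, so no predictor is within $1/2$ of both. The learner's transcripts under them must therefore have total variation distance at least $1/3$.

For parts 1 and 2, take $m=n-1$. On a slate without the special item, both mixtures are uniform. On a slate with the special item and $s'$ ordinary items, their total variation distance is $|p^+(s')-p^-(s')|$. This is zero for slates of size at most $2k-1$, and it is $O_k((s/n)^{2k-1})$ for slates of size at most $s$. Coupling the answers one query at a time proves both parts.

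For part 3, take $m=m_k$ and place the $m+1$ items in $[n]$ by a uniformly random injection. Give every remaining item weight $H$ in all components, and call these items *heavy*.

On a slate containing a heavy item, both mixtures are within $O_k(1/H)$ of the uniform distribution on its heavy items. On a slate with no heavy item and size below $2k$, they agree. A fixed slate of size at least $2k$ contains no heavy item with probability at most $((m+1)/n)^{2k}$.

Suppose the learner uses at most $q$ distinct slates. Then for some injection, the probability over its coins that it queries a slate of this last kind is at most $q((m+1)/n)^{2k}$. Letting $H\to\infty$ gives $q((m+1)/n)^{2k}\ge1/3$. ∎

## 4 Extrapolation and Improper Learning

In this section we show that slates of size $2k$ suffice.

**Theorem 4.1.** *For all $k\ge1$ and $\varepsilon,\delta\in(0,1/2)$, there is a non-adaptive $(\varepsilon,\delta)$-learner for $k$-mixtures that makes*
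$$O\big(k(2n)^{6k}\,\varepsilon^{-2}\log(n/\delta)\big)$$
*queries, all on slates of size at most $2k$. Its running time is $n^{O(k)}\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon\delta)$. Its predictor can be evaluated on any slate in time $n^{O(k)}\,\mathrm{polylog}(1/\varepsilon\delta)$.*

We identify a set with its indicator vector. A set function has *degree at most $t$* if it has the form $P(T)=\sum_{U\subseteq T,\,|U|\le t}P_U$. The numbers $P_U$ are its *coefficients*. The degree of a product is at most the sum of the degrees, and products preserve nonnegativity of the coefficients.

**Definition 4.2.** A set function is *$k$-rational* if it equals $P/Q$, where $P$ has degree at most $k-1$, $Q$ has degree at most $k$, all coefficients of $Q$ are nonnegative, and $Q(\emptyset)=1$.

Every choice function of a $k$-mixture is $k$-rational: take $Q$ to be the product of the denominators in (1). Throughout, let
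$$\kappa=(2n)^{2k-1}.$$

**Lemma 4.3** (Extrapolation). *Let $g,g'$ be $k$-rational functions on the subsets of $[n]\setminus\{i\}$. If $|g(T)-g'(T)|\le\eta$ whenever $|T|\le2k-1$, then $|g(S)-g'(S)|\le\kappa\eta$ for every $S$.*

*Proof.* Write $g=P/Q$ and $g'=P'/Q'$. The function
$$N=PQ'-P'Q=(g-g')\,QQ'$$
has degree at most $2k-1$. By Möbius inversion,
$$N(S)=\sum_{\substack{U\subseteq S\\|U|\le2k-1}}\ \sum_{T\subseteq U}(-1)^{|U\setminus T|}N(T).$$
The number of terms is at most $\sum_{u=0}^{2k-1}(2n-2)^u\le\kappa$.

The functions $Q$ and $Q'$ are positive and monotone under inclusion. So each term satisfies
$$|N(T)|\le\eta\,Q(T)Q'(T)\le\eta\,Q(S)Q'(S).$$
Summing and dividing by $Q(S)Q'(S)$ proves the lemma. ∎

Taking $\eta=0$ shows that two $k$-mixtures that agree on slates of size at most $2k$ agree everywhere.

*Proof of Theorem 4.1.* Let $\eta$ be the largest power of $1/2$ that is at most $\varepsilon/(4n\kappa)$. There are at most $n^{2k}$ slates of size at most $2k$. Query each of them $O(k\eta^{-2}\log(n/\delta))$ times. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical frequencies $\tilde f_i$ satisfy
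$$|\tilde f_i(T)-f_i(T)|\le\eta\qquad\text{for all } i \text{ and all } |T|\le 2k-1 .$$
Assume this event.

For each $i$, find coefficients of a function $P$ of degree at most $k-1$ and a function $Q$ of degree at most $k$ such that
$$Q_\emptyset=1,\qquad Q_U\ge0\ \text{ for all }U,\qquad |P(T)-\tilde f_i(T)Q(T)|\le\eta\,Q(T)\ \text{ for all }|T|\le2k-1 .$$
This is a linear program with $n^{O(k)}$ variables and constraints. It is feasible because $f_i$ is $k$-rational.

Any solution $g_i=P/Q$ is $k$-rational, and it is within $2\eta$ of $f_i$ on sets of size at most $2k-1$. By Lemma 4.3, it is within $2\kappa\eta$ of $f_i$ on all sets.

To predict on a slate $S$, form the vector with entries $\max\{0,g_i(S\setminus\{i\})\}$ for $i\in S$. Its $\ell_1$ distance from $M_S$ is at most $2n\kappa\eta\le\varepsilon/2$. Normalize it, using the uniform distribution if it is zero. This at most doubles the distance. The resource bounds follow from the choice of $\eta$ and polynomial-time linear programming. ∎

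## 5 Recovering Local Weights

We now prepare for proper learning. Fix an item $i$, and describe each other item $j$ by the vector $a_j=(w^c_j/w^c_i)_{c\in[k]}$. By (1),
$$f_i(T)=F\Big(\sum_{j\in T}a_j\Big),\qquad\text{where}\quad F(y)=\sum_{c=1}^k\frac{\lambda_c}{1+y_c}.$$
The vectors $a_j$ need not be identifiable. We show that they can still be recovered up to a short list.

**Theorem 5.1.** *For every $k$ there are $\alpha_k>0$ and an algorithm with the following guarantee. Let $\xi\in(0,1)$, let $\lambda\in\Delta_k$ have all entries at least $\xi$, and let $a_1,\dots,a_m\in[0,\infty)^k$. The algorithm is given $\xi$ and numbers $\hat f(j,l)$ with*
$$|\hat f(j,l)-F(a_j+a_l)|\le\alpha_k\xi^6\qquad\text{for all }j\ne l.$$
*In time $O_k\big((m/\xi)^{2^{O(k\log 2k)}}\big)$, it outputs a list of tuples $(\hat a_1,\dots,\hat a_m)$. One of them satisfies*
$$\Big|\frac1{1+\hat a_{jc}}-\frac1{1+a_{jc}}\Big|\le\xi\qquad\text{for all }j\text{ and }c .$$

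The proof uses the fact that $F(b+b')$ behaves like an inner product of $b$ and $b'$.

**Lemma 5.2.** *For any nonnegative coefficients $\lambda_c$ and any $b,b'\in[0,\infty)^k$,*
$$F(2b)-2F(b+b')+F(2b')\ \ge\ \frac12\sum_c\lambda_c\Big(\frac1{1+b_c}-\frac1{1+b'_c}\Big)^2 .$$

*Proof.* The coefficient of $\lambda_c$ on the left is
$$\frac{2(b_c-b'_c)^2}{(1+2b_c)(1+2b'_c)(1+b_c+b'_c)}.$$
Its denominator is at most $4(1+b_c)^2(1+b'_c)^2$. ∎

We cannot measure the left side directly, because a slate cannot contain two copies of an item. We will infer it from a constant number of *anchor* items.

Let $\Gamma\ge2$ be an integer, let $W=\Gamma^{4k}$, and let $\mathcal P=\{1,\Gamma,\dots,\Gamma^{4k}\}$. Define the feature map
$$\Psi(y)=\Big(\prod_{c=1}^k\frac{y_c^{e_c}}{(p_c+y_c)(q_c+y_c)}\Big)_{p,q\in\mathcal P^k,\ e\in\{0,1,2\}^k}.$$
Its dimension is $d=(3(4k+1)^2)^k$, which does not depend on $W$. We say that points $y^1,\dots,y^r$ *cover* $y$ if $\Psi(y)=\sum_l\beta_l\Psi(y^l)$ for some $\beta\in[-1,1]^r$.

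**Lemma 5.3.** *Let $b,b'\in[0,W-1]^k$ and $H(y)=F(b+y)-F(b'+y)$, for any coefficients $\lambda_c$. Suppose that $y^1,\dots,y^r\in[0,\infty)^k$ cover $y\in[0,\infty)^k$, and that $|H(y^l)|\le\tau$ for all $l$. Then $|H(y)|\le r\tau\sqrt W$.*

*Proof.* Write $H=N/D$, where
$$D(y)=\prod_c(1+b_c+y_c)(1+b'_c+y_c).$$
The polynomial $N$ has degree at most two in each variable.

Let $p_c$ and $q_c$ be the largest elements of $\mathcal P$ not exceeding $1+b_c$ and $1+b'_c$, respectively. Put $D_0(y)=\prod_c(p_c+y_c)(q_c+y_c)$. On $[0,\infty)^k$ we have
$$D_0\le D\le\Gamma^{2k}D_0=\sqrt W\,D_0.$$
The function $N/D_0$ is linear in $\Psi$. Therefore
$$|H(y)|\le\Big|\frac{N}{D_0}(y)\Big|\le\sum_l\Big|\frac{N}{D_0}(y^l)\Big|\le r\tau\sqrt W.\qquad∎$$

*Proof of Theorem 5.1.* Take the least $\Gamma$ with $\sqrt W\ge32d(k+3)/\xi^3$. Then $W=O_k(\xi^{-6})$, and we choose $\alpha_k$ so that $\alpha_k\xi^6\le1/W$. Let
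$$\mathcal G=\{W/t-1:t\in[W]\}^k,\qquad \tau=(k+3)/W.$$

**Rounding.** Round each $1/(1+a_{jc})$ up to a multiple of $1/W$, and call the resulting points $b_j\in\mathcal G$. Round each $\lambda_c$ up to a multiple $\bar\lambda_c$ of $1/W$. Let $\bar F$ be $F$ with coefficients $\bar\lambda$.

In terms of $u=1/(1+a)$ and $u'=1/(1+a')$, the quantity $1/(1+a+a')$ equals $uu'/(u+u'-uu')$. Both of its partial derivatives lie in $[0,1]$. Hence
$$|\hat f(j,l)-\bar F(b_j+b_l)|\le\tau\qquad\text{for all } j\ne l.\tag{2}$$

**Anchors.** Among $\Psi(b_1),\dots,\Psi(b_m)$, choose a basis of their span that has maximum volume. Let $A$ be its index set, so that $|A|\le d$. By Cramer's rule, the points $(b_l)_{l\in A}$ cover every $b_j$.

**The algorithm.** Enumerate all possibilities for $A$, for $(b_l)_{l\in A}$ and for $\bar\lambda$. For each guess, set $\hat a_l=b_l$ for $l\in A$. For $j\notin A$, let $\hat a_j$ be any $b'\in\mathcal G$ that passes two tests:

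- the points $(b_l)_{l\in A}$ cover $b'$;
- $|\bar F(b'+b_l)-\hat f(j,l)|\le\tau$ for all $l\in A$.

Discard the guess if no such $b'$ exists. Otherwise add the tuple to the list. The first test is a linear program, so the running time is as claimed.

**Correctness.** Consider the correct guess, and let $j\notin A$. The point $b_j$ passes both tests, so the guess is not discarded.

Let $b'$ be any point that passes, and put $H(y)=\bar F(b_j+y)-\bar F(b'+y)$. By (2), we have $|H(b_l)|\le2\tau$ for all $l\in A$. The anchors cover both $b_j$ and $b'$, so Lemma 5.3 gives
$$\bar F(2b_j)-2\bar F(b_j+b')+\bar F(2b')=H(b_j)-H(b')\le4d\tau\sqrt W\le\xi^3/8 .$$
Since $\bar\lambda_c\ge\xi$, Lemma 5.2 gives $|1/(1+b_{jc})-1/(1+b'_c)|\le\xi/2$ for every $c$. The rounding adds at most $1/W\le\xi/2$. ∎

## 6 Efficient Proper Learning

In this section we prove our main theorem.

**Theorem 6.1.** *For every fixed $k$, there is a proper non-adaptive $(\varepsilon,\delta)$-learner for $k$-mixtures. It queries only slates of size at most $2k$, and it runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

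Theorem 4.1 already supplies accurate choice probabilities on all slates. It remains to fit a mixture to them. We first do so when no mixing weight is tiny.

**Theorem 6.2.** *For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $1/\gamma\ge C_kn$ be an integer. The algorithm is given $\gamma$ and numbers $\hat f_i(T)$ for all $i$ and all $T\subseteq[n]\setminus\{i\}$ with $|T|<k^2+2k$. It runs in time $\mathrm{poly}(1/\gamma)$, and it either fails or outputs a $k$-mixture.*

1. *If it outputs a mixture, the choice functions of that mixture are within $C_kn\gamma$ of the $\hat f_i$ on all sets of size at most $2k-1$.*
2. *It does not fail if the input is within $\gamma^{31}$ of the choice functions of a $k$-mixture whose mixing weights are all at least $\gamma$.*

The algorithm scans the $k$ components in parallel, each from its heaviest item to its lightest. An item is generally reached at different times in different components, so its choice function ties together distant parts of the scan. The main step is Lemma 6.6. It shows that the part of each choice function still to be accounted for can be computed from the current state alone.

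### 6.1 Local Views

Let $\rho=1+\gamma$ and $h=\lceil\log_\rho(1/\gamma)\rceil$, so that $1/\gamma\le\rho^h\le2/\gamma$. Let $\mathrm{clip}$ denote truncation to $[-2h,2h]$. A vector $z\in\mathbb Z^n$ describes the logit with weights $\rho^{z_j}$. Its choice functions are
$$f^z_i(T)=\frac1{1+\sum_{j\in T}\rho^{z_j-z_i}} .$$

A *view* is a pair $(p,y)$, where $p\in[n]$ is its *pivot* and $y\in\{-2h,\dots,2h\}^n$ satisfies $y_p=0$. Its *top set* is
$$R(p,y)=\{j:y_j>0\}\cup\{j\le p:y_j=0\}.$$
Given $z$, sort the items by decreasing $z_j$, breaking ties by increasing index. The *$r$-th view of $z$* has the $r$-th item $p$ as its pivot, and $y_j=\mathrm{clip}(z_j-z_p)$. Its top set consists of the first $r$ items.

Let $(p,y)$ and $(p',y')$ be views with top sets $R$ and $R'$, and put $g=-y_{p'}$. We say that $(p',y')$ *follows* $(p,y)$ if $p'\notin R$, $R'=R\cup\{p'\}$, and
$$y'_j=\min\{y_j+g,\,2h\}\ \text{ for }j\in R,\qquad y_j=\max\{y'_j-g,\,-2h\}\ \text{ for }j\notin R.\tag{3}$$

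**Lemma 6.3.** *A sequence $(p_r,y^r)_{r=1}^n$ is the sequence of views of some $z\in\mathbb Z^n$ if and only if the first top set has size one and each later view follows its predecessor. In that case such a $z$ can be computed in polynomial time.*

*Proof.* Consider consecutive views of $z$, with pivots $p$ and $p'$. If $z_p-z_{p'}<2h$, then $g=z_p-z_{p'}$ and (3) follows from the definition of clipping. Otherwise $g=2h$. In this case $y'_j=2h$ for $j\in R$ and $y_j=-2h$ for $j\notin R$, so (3) holds again.

For the converse, note that the pivots are distinct and that the $r$-th top set is $\{p_1,\dots,p_r\}$. Define $z_{p_1}=0$ and $z_{p_{r+1}}=z_{p_r}+y^r_{p_{r+1}}$. These values are nonincreasing in $r$.

Fix $j=p_s$, so that $y^s_j=0$. The first rule in (3) gives $y^r_j=\mathrm{clip}(z_j-z_{p_r})$ for $r\ge s$, by forward induction. The second rule gives the same identity for $r\le s$, by backward induction. Since the top set of $(p_r,y^r)$ has size $r$, this is the $r$-th view of $z$. ∎

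A view nearly determines the choice function of any item close to its pivot. For an item $i$ with $|y_i|\le h$, put
$$e^y_i(T)=\frac1{1+\sum_{j\in T}\rho^{y_j-y_i}} .$$

**Lemma 6.4.** *If $(p,y)$ is a view of $z$ and $|y_i|\le h$, then $|e^y_i(T)-f^z_i(T)|\le|T|\gamma$.*

*Proof.* For each $j$, the exponents $y_j-y_i$ and $z_j-z_i$ are equal, or both at least $h$, or both at most $-h$. If some $j\in T$ is of the second kind, both values lie in $[0,\gamma]$. Otherwise the two denominators differ by at most $|T|\gamma$, and both are at least one. ∎

For the next two lemmas, assume the hypothesis of Theorem 6.2(2), with mixture $(\lambda,w^1,\dots,w^k)$.

Rescale each $w^c$ so that every $\log_\rho w^c_j$ is at distance at least $1/(2n)$ from the integers. This is possible because $n$ points on $\mathbb R/\mathbb Z$ leave a gap of length at least $1/n$. Put $z^c_j=\lfloor\log_\rho w^c_j\rfloor$. This rounding changes every choice probability by a factor of at most $\rho$. Hence
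$$\Big|\hat f_i(T)-\sum_c\lambda_cf^{z^c}_i(T)\Big|\le2\gamma.\tag{4}$$

**Lemma 6.5.** *In time $\mathrm{poly}(1/\gamma)$, one can compute a set $\mathcal L$ of views that contains all views of $z^1,\dots,z^k$.*

*Proof.* For each $p\in[n]$, run Theorem 5.1 on the values $\hat f_p(\{j,l\})$, with $\xi=\gamma^5$. Its accuracy requirement holds because $\gamma^{31}\le\alpha_k\gamma^{30}$ when $C_k$ is large.

For each tuple in the resulting list, each $c\in[k]$, and each multiple $\hat\phi\in[0,1]$ of $1/(8n)$, add to $\mathcal L$ the view with pivot $p$ and
$$y_j=\mathrm{clip}\big(\lfloor\log_\rho\hat a_{jc}+\hat\phi\rfloor\big)\qquad\text{for } j\ne p.$$
Here $\log_\rho0=-\infty$.

To prove correctness, fix $p$ and $c$, and let $\phi=\log_\rho w^c_p-z^c_p$. Then
$$z^c_j-z^c_p=\lfloor\log_\rho a_{jc}+\phi\rfloor,$$
and the argument of the floor is at least $1/(2n)$ from the integers. Take the accurate tuple, and take $\hat\phi$ within $1/(8n)$ of $\phi$.

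Let $\ell(u)$ be $\log_\rho(1/u-1)$ truncated to $[-2h-1,2h+1]$. Truncating the logarithm in this way does not change the clipped floors above. At $u=1/(1+a)$, the derivative of $\ln(1/u-1)$ has magnitude $(1+a)^2/a$. So $\ell$ is Lipschitz with constant at most
$$4\rho^{2h+1}/\ln\rho\le64/\gamma^3.$$
The true and estimated values of $\ell$ therefore differ by at most $64\gamma^2\le1/(8n)$.

If the true logarithm is not truncated, the total perturbation is at most $1/(4n)$, and the floor is unchanged. If it is truncated, both clipped floors equal $2h$ or both equal $-2h$. ∎

### 6.2 Assembling the Views

A *state of rank $r$* is a tuple $V=((p^c,y^c))_{c\in[k]}$ of views whose top sets $R^c$ all have size $r$. The *true state* $V^*_r$ consists of the $r$-th views of $z^1,\dots,z^k$.

In this subsection, $(i,T)$ ranges over pairs with $i\notin T$ and $|T|\le2k-1$, and $\|\cdot\|_\infty$ is the maximum over these pairs. Define the *remaining mass* after $r$ steps by
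$$G^*_r(i,T)=\sum_{c:\ i\text{ is not among the first }r\text{ items of }z^c}\lambda_c\,f^{z^c}_i(T).$$

**Lemma 6.6.** *Given a state $V$ and a vector $\hat\lambda\in\Delta_k$, one can compute a function $G_V$ in polynomial time with the following property. If $V=V^*_r$ and $\max_c|\hat\lambda_c-\lambda_c|\le\gamma$, then $\|G_V-G^*_r\|_\infty=O_k(\gamma)$.*

*Proof.* Fix $i$. Split the components according to whether $i$ is far above, near, or far below the pivot:
$$\mathcal A=\{c:y^c_i>h\},\qquad\mathcal N=\{c:|y^c_i|\le h\},\qquad\mathcal B=\{c:y^c_i<-h\}.$$

If $a\in\mathcal A$ and $b\in\mathcal B$, then $i\in R^a\setminus R^b$. These two top sets have the same size, so we can choose an item $j_{ab}\in R^b\setminus R^a$. It differs from $i$. For $X\subseteq\mathcal A$, let
$$Z_X=\{j_{ab}:a\in X,\ b\in\mathcal B\},$$
which has at most $k^2$ elements. Define
$$g(U)=\hat f_i(U)-\sum_{c\in\mathcal N}\hat\lambda_c\,e^{y^c}_i(U)$$
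and
$$G_V(i,T)=\sum_{c\in\mathcal N:\ i\notin R^c}\hat\lambda_c\,e^{y^c}_i(T)\ +\ \sum_{X\subseteq\mathcal A}(-1)^{|X|}\,g(T\cup Z_X).\tag{5}$$

Suppose now that $V=V^*_r$ and that $\hat\lambda$ is accurate. By Lemma 6.4, the first sum in (5) is within $O_k(\gamma)$ of the contribution of $\mathcal N$ to $G^*_r(i,T)$. By (4) and Lemma 6.4, on the sets that occur in (5),
$$g(U)=\sum_{c\in\mathcal A\cup\mathcal B}\lambda_cf^{z^c}_i(U)+O_k(\gamma).$$
We evaluate the alternating sum one component at a time.

Let $a\in\mathcal A$. Each $j_{ab}$ lies outside $R^a$, so in component $a$ its weight is at most $\gamma$ times that of $i$. Adding $a$ to $X$ therefore changes $f^{z^a}_i(T\cup Z_X)$ by at most $k\gamma$. Pair each $X\not\ni a$ with $X\cup\{a\}$. This shows that component $a$ contributes $O_k(\gamma)$.

Let $b\in\mathcal B$. Each $j_{ab}$ lies in $R^b$, so in component $b$ its weight is at least $1/\gamma$ times that of $i$. Hence $f^{z^b}_i(T\cup Z_X)\le\gamma$ whenever $X\ne\emptyset$. So component $b$ contributes $\lambda_bf^{z^b}_i(T)+O_k(\gamma)$.

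All components in $\mathcal B$ appear in $G^*_r(i,T)$, and none in $\mathcal A$ do. The lemma follows. ∎

*Proof of Theorem 6.2.* Run the procedure of Lemma 6.5 to obtain $\mathcal L$. Enumerate all $\hat\lambda\in\Delta_k$ whose entries are multiples of $\gamma$. For each one, build a directed graph as follows.

The vertices are a source $V_0$ of rank zero and all states whose views lie in $\mathcal L$. Set $G_{V_0}(i,T)=\hat f_i(T)$, and set $G_V=0$ for states of rank $n$. For the other states, take $G_V$ from Lemma 6.6. For every state $V$, put
$$\Phi_V(i,T)=\sum_{c:\ p^c=i}\hat\lambda_c\,e^{y^c}_i(T).$$
Draw an edge from a vertex $V$ of rank $r-1$ to a vertex $V'$ of rank $r$ if both of the following hold:

- $r=1$, or each view of $V'$ follows the corresponding view of $V$;
- $\|G_V-G_{V'}-\Phi_{V'}\|_\infty\le C'_k\gamma$, where $C'_k$ is a sufficiently large constant.

The graph has size $\mathrm{poly}(1/\gamma)$. Search it for a path $V_0,V_1,\dots,V_n$. If there is one, Lemma 6.3 turns its $k$ sequences of views into vectors $\hat z^1,\dots,\hat z^k$. Output these logits with mixing weights $\hat\lambda$. Fail if no choice of $\hat\lambda$ gives a path.

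For part 1, sum the edge inequalities along the path. They telescope to
$$\Big\|G_{V_0}-\sum_{r=1}^n\Phi_{V_r}\Big\|_\infty\le C'_kn\gamma .$$
Each item is the pivot exactly once in each component. So by Lemma 6.4, the sum $\sum_r\Phi_{V_r}(i,T)$ is within $2k\gamma$ of $\sum_c\hat\lambda_cf^{\hat z^c}_i(T)$. This proves part 1, with no assumption on the input.

For part 2, take $\hat\lambda$ within $\gamma$ of $\lambda$ in every coordinate. The true states are vertices, by Lemma 6.5. Their views follow one another, by Lemma 6.3. By Lemma 6.4,
$$\|G^*_{r-1}-G^*_r-\Phi_{V^*_r}\|_\infty=O_k(\gamma).$$
Write $V^*_0=V_0$. Then $\|G_{V^*_r}-G^*_r\|_\infty=O_k(\gamma)$ for every $r$. This follows from (4) when $r=0$, from Lemma 6.6 when $0<r<n$, and from $G^*_n=0$ when $r=n$. So the true states form a path, and the algorithm does not fail. ∎

We finish by removing the lower bound on the mixing weights.

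*Proof of Theorem 6.1.* Let $C=\max\{2k,C_1,\dots,C_k\}$. Define
$$\frac1{\gamma_0}=\Big\lceil\frac{(C+1)n^2\kappa}{\varepsilon}\Big\rceil,\qquad\gamma_{t+1}=\gamma_t^{32}\quad\text{for } 0\le t<k.$$
Run the learner of Theorem 4.1 with error $\gamma_{k-1}^{31}/2$. With probability at least $1-\delta$, it provides values $\hat f_i(T)$ of this accuracy on all sets. Assume this event. Run the algorithm of Theorem 6.2 for every number of components $k'\le k$ and every $\gamma\in\{\gamma_0,\dots,\gamma_{k-1}\}$. Return any mixture that it outputs.

We first show that some run succeeds. The largest mixing weight is at least $1/k>\gamma_0$. So one of the $k$ disjoint intervals $[\gamma_{t+1},\gamma_t)$ contains no mixing weight. For this $t$, delete the components of weight below $\gamma_{t+1}$ and renormalize. This changes each choice probability by at most $k\gamma_t^{32}\le\gamma_t^{31}/2$. The remaining mixing weights are at least $\gamma_t$, so Theorem 6.2(2) applies.

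Now let $\hat M$ be the returned mixture. By Theorem 6.2(1), its choice functions are within $(Cn+1)\gamma_0$ of those of $M$ on sets of size at most $2k-1$. The choice functions of both mixtures are $k$-rational, so Lemma 4.3 gives
$$\mathrm{dist}(M,\hat M)\le n\kappa(Cn+1)\gamma_0\le\varepsilon .$$

Finally, $1/\gamma_{k-1}$ is polynomial in $n/\varepsilon$ for fixed $k$, which gives the running time. The only queries are those made by the learner of Theorem 4.1. ∎
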